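# Fast Prediction Needs Many Examples: The Limit of Divide and Merge for Many Classes

Claude

*Autonomous unpublished manuscript*

**Abstract** Information-based boosting grows a decision tree from weak hypotheses that each have mutual information γ with the label. With two labels, merging nodes keeps the tree shallow and prevents it from overfitting. We show that with k labels no learning algorithm can achieve both. For halfspaces in ℝ^d and m ≥ poly(k, d, 1/γ) examples, the optimal number of inner products per prediction is min{d, 1 + k·exp(−Θ(√(γ ln m ln k)))}, up to factors polynomial in (ln k)/γ. Thus polynomially many examples suffice to learn the target, but k^{Θ(δ²/γ)} examples are necessary and sufficient to predict it in time k^{1−δ}. The lower bound is unconditional. It allows unlimited training time and model size, and it holds even when the learner knows the target function. The upper bound is attained by a booster based on divide and merge.

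**Key words** boosting, branching program, mutual information, multiclass classification, sample complexity, prediction time

## 1. Introduction

Kearns and Mansour [9] explained top-down decision tree learning as boosting, in which a weak hypothesis only has to carry some information about the label. The resulting tree is shallow. However, its size is exponential in the inverse of the information γ per split, so it may overfit. Mansour and McAllester [10] removed this defect by merging nodes. Takimoto, Koya and Maruoka [13] placed Aslam's InfoBoost [4] and tree growing at the two ends of a family of divide-and-merge algorithms. They looked for a member that combines the few rounds of a tree with the generalization of InfoBoost. These results concern two labels.

The information-based approach is especially attractive when the number k of labels is large. It lets the weak learner decide which labels to separate [14], and it yields trees of depth logarithmic in k. Choromanska and Langford [5] and Daumé et al. [6] based logarithmic-time classifiers on this idea. The guarantee in [6] requires k^{Θ(1/γ)} nodes. Its authors note that the usual merging argument fails for many labels, and that these boosting analyses do not cover finite samples. This leaves open whether a better merging rule, or a different kind of learner, can obtain a fast predictor from a sample of polynomial size.

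In this paper, we answer this question negatively and determine the tradeoff between examples and prediction time. We use halfspaces as weak hypotheses, as the implementations in [5], [6] do. We charge a predictor only for the inner products that it takes with the instance. In high dimension, the best speed-up over scoring all k labels that m examples can guarantee is

$$\exp\Bigl(\Theta\bigl(\sqrt{\gamma\ln m\,\ln k}\bigr)\Bigr).$$

In particular, the k^{O(1/γ)} examples used by a plain decision tree are already necessary for time k^{0.99}, up to the constant in the exponent.

The lower bound applies to all learning algorithms. A lower bound on the size of fast predictors would not imply it, since a large predictor may be computable from a small sample. The implication runs the other way, and we obtain lower bounds on size as a corollary.

The main ingredient is a dense bipartite graph between very many *contexts* and the k labels. Every distribution on its edges that is spread out on both sides makes the two sides correlated. Hence the weak learner needs context-specific knowledge only when one context has noticeable weight. We can therefore give each context an independent secret, which a fast predictor must learn and a slow predictor can ignore. For the upper bound, we reweight each leaf by a power of its label distribution and merge the leaves of short decision lists.

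Tradeoffs between sample size and *training* time go back to Decatur, Goldreich and Ron [7], who use cryptographic assumptions. Learning predictors that pay for the attributes they read was studied in [8]. A square root like ours occurs in time–space tradeoffs for near neighbor search [1], where random spherical caps are also used.

## 2. Preliminaries

Let X = ℝ^d and Y = {1, …, k} with k ≥ 2. Logarithms are natural, 0 < γ ≤ 1/32, and all unspecified constants are absolute.

For a finitely supported distribution D on X × Y and h : X → {−1, 1}, let I_D(Y; h) be the Shannon mutual information between the label and h(x). We call D *balanced* if no label has probability greater than 1/2.

A set Ω ⊆ X × Y is *γ-informative* if every balanced D on Ω admits a halfspace h with I_D(Y; h) ≥ γ. A weak learner returns such an h when given D. A distribution P is γ-informative if it is concentrated on such a set. This is the assumption of [6], restricted to balanced distributions. Some restriction is needed, because a nearly pure distribution has entropy below γ.

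A predictor has *time* T if it accesses x only through at most T inner products ⟨w, x⟩. It may be randomized, it chooses the vectors w adaptively, and it receives exact real answers. All other computation and storage are free. A branching program over halfspaces of depth T is an example.

Let T\*(m) = T\*(m; k, d, γ) be the least T for which some learner does the following. For every γ-informative P, given m independent examples from P, it outputs a predictor of time T whose expected error under P is at most 1/4.

We need some basic properties of information. Write I = I_D(Y; h), p = Pr(h = 1) and ψ(y) = Pr(h = 1 | y). Bounding the KL divergence by the χ² divergence, and I by the entropy of h, gives

$$I\le \frac{\operatorname{Var}(\psi)}{p(1-p)},\qquad I\le 2\sqrt{p(1-p)}.\tag{1}$$

For any a : Y → {−1, 1}, Pinsker's inequality gives

$$\operatorname{Cov}(h(x),a(y))\le\sqrt{2I}.\tag{2}$$

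Suppose D has two equally likely labels, under which h has laws (p_b) and (p′_b). The first bound in (1) is then ½Σ_b (p_b − p′_b)²/(p_b + p′_b), which is at most Σ_b (√p_b − √p′_b)². Therefore

$$\sum_b\sqrt{p_bp'_b}\le 1-I/2.\tag{3}$$

The left side is the conditional entropy used in [13].

Finally, suppose a class of predictors realizes at most n^Δ labelings of any n ≥ 2 points, where Δ ≥ 2. Its error sets have VC dimension O(Δ ln Δ). So the expected largest gap between training error and true error is

$$O\bigl(\sqrt{\Delta\ln\Delta/m}\bigr)\tag{4}$$

(see [15, Section 8.3]). For branching programs with at most s nodes over halfspaces, counting the tests and the edges gives Δ = O(s(d + ln(s + k))).

## 3. A dense graph that is correlated everywhere

In this section, we construct the graph between contexts and labels. Given an integer M ≥ k, put

$$\theta=\sqrt{2\gamma},\qquad N=\Bigl\lceil \frac{9\sqrt{\ln M\ln k}}{\theta}+\frac1{\theta^2}\Bigr\rceil,\qquad K=\frac k8\,e^{-32\theta^2N}.$$

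We assume K ≥ 16. Then k ≥ 128 and 32θ²N ≤ ln k. The latter gives √(ln k) ≥ 288θ√(ln M), and hence

$$10\ln M\le N\le \frac{\ln k}{64\gamma}.\tag{5}$$

**Lemma 1:** *There are vectors a₁, …, a_k ∈ {−1, 1}^N and a set Z ⊆ {−1, 1}^N of contexts, with M/2 ≤ |Z| ≤ M, such that the sets*

$$B_z=\{y : \langle z,a_y\rangle\ge 2\theta N\}$$

*have the following properties.*

*(a) |B_z| ≥ K for every z ∈ Z.*

*(b) Consider any distribution on the pairs (z, y) with z ∈ Z and y ∈ B_z. If every context and every label has probability at most 5γ, then Cov(z_t, a_{y,t}) ≥ θ for some coordinate t.*

*Proof.* Draw the k vectors a_y and M candidate contexts independently and uniformly. By (5), the candidates are distinct except with probability M²2^{−N} ≤ 1/M.

We first bound the degrees. Let p₀ be the probability that N uniform signs have sum at least 2θN. Independent signs of mean 4θ ≤ 1 reach this sum with probability at least 1/2, by Chebyshev's inequality and θ²N ≥ 1. Their KL divergence from uniform signs is at most 16θ²N. Data processing gives

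$$\tfrac12\ln(1/p_0)-\ln 2\le 16\theta^2N,$$

so kp₀ ≥ 2K ≥ 32. For each candidate z, the size |B_z| is binomial with mean kp₀. It is below K with probability at most 4/(kp₀) ≤ 1/8. Let Z consist of the candidates with |B_z| ≥ K. By Markov's inequality, at least half of the candidates qualify, except with probability 1/4.

Next we bound averages of the vectors. Let j = ⌊1/(5γ)⌋. Then j ≥ 6, and N ≤ j ln k by (5). If U is a sum of j uniform signs and g is standard normal, then

$$\mathbb E\,e^{U^2/(4j)}=\mathbb E\,e^{gU/\sqrt{2j}}\le\mathbb E\,e^{g^2/4}=\sqrt2 .$$

Consider n ≥ k independent uniform vectors in {−1, 1}^N. By Markov's inequality and a union bound, the probability that some j of them have an average of norm greater than 3√(ln n) is at most

$$n^j\,2^{N/2}\,n^{-9j/4}\le n^{-0.9j}\le 1/n .$$

We apply this to the label vectors and to the candidates. All the failure probabilities sum to less than 1, so we fix an outcome with no failure. It satisfies (a).

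A distribution whose probabilities are all at most 1/j is a mixture of uniform distributions on j-element sets. Under the hypothesis of (b), we therefore have ‖𝔼z‖ ≤ 3√(ln M) and ‖𝔼a_y‖ ≤ 3√(ln k). Consequently

$$\sum_{t=1}^N\operatorname{Cov}(z_t,a_{y,t})=\mathbb E\langle z,a_y\rangle-\langle\mathbb Ez,\mathbb Ea_y\rangle\ge 2\theta N-9\sqrt{\ln M\ln k}\ge\theta N .$$

Some term of the sum is at least θ. □

## 4. A lower bound for every learner

We now turn the graph into a learning problem. Keep the notation of Section 3, assume d ≥ (2/γ) ln k, and put d′ = d − N − 1. By (5), we have d′ ≥ d/2 ≥ max{32 ln k, 10 ln M}.

**Lemma 2:** *There are unit vectors u₁, …, u_k ∈ ℝ^{d′} with |⟨u_y, u_{y′}⟩| ≤ 1/2 for y ≠ y′ such that, for every z ∈ Z and every unit vector w,*

$$\frac1{|B_z|}\sum_{y\in B_z}\langle w,u_y\rangle^2\le \frac{C_0}{\min\{K,d\}} .$$

*Proof.* Choose all entries independently and uniformly from ±1/√d′. By Hoeffding's inequality, the first condition fails with probability at most k²e^{−d′/8} ≤ k^{−2}.

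An n₁ × n₂ matrix of independent uniform signs has operator norm O(√n₁ + √n₂ + t) with probability at least 1 − 2e^{−t²} [15, Theorem 4.4.5]. Apply this with t = √d′ to the vectors indexed by each B_z. Except with probability 2Me^{−d′}, we get Σ_{y∈B_z}⟨w, u_y⟩² = O(1 + |B_z|/d′) for all z and w. Now divide by |B_z| ≥ K. □

Let λ = 8√(ln k). Give each context z a secret shift σ_z ∈ {0, …, k − 1}. The distribution P_σ generates an example (x, y) as follows.

1. Draw z uniformly from Z, and y uniformly from B_z.
2. Independently draw a standard Gaussian g ∈ ℝ^{d′}, conditioned on |⟨u_{y′}, g⟩| < λ/4 for all y′ ∈ Y.
3. Put ξ = (y + σ_z) mod k, v = λu_y + g and x = (z, ξ, v) ∈ ℝ^d.

An unconditioned Gaussian violates the condition in step 2 with probability at most 2ke^{−λ²/32} = 2/k. Every generated example satisfies

$$\langle u_{y'},v\rangle>3\lambda/4\iff y'=y.\tag{6}$$

So the target is a one-against-all linear classifier that does not depend on σ.

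**Lemma 3:** *Every P_σ is γ-informative.*

*Proof.* Let D be a balanced distribution on examples that P_σ can generate, and let π be its label marginal. We distinguish three cases.

*Some label y has π(y) > 5γ.* By (6), its indicator is a halfspace. Since π(y) ≤ 1/2, the information of this halfspace is at least π(y) ln(1/π(y)) ≥ 5γ ln 2 > γ.

*Every label has probability at most 5γ, but some context z₀ has probability greater than 5γ.* Since 5γ < 1/3, there is b ∈ {0, …, k − 1} for which

$$A=\{y:(y+\sigma_{z_0})\bmod k\le b\}$$

has π(A) ∈ [1/3, 2/3]. One of the events {z = z₀, ξ ≤ b} and {z = z₀, ξ > b} has probability at least 5γ/2. Call it E. On the generated examples, these two events are the halfspaces

$$k(N-\langle z_0,z\rangle)+\xi\le b\qquad\text{and}\qquad k(N-\langle z_0,z\rangle)-\xi<-b .$$

Given E, the label is confined to A or to its complement. Its conditional law therefore has KL divergence at least ln(3/2) from π. So the indicator of E has information at least (5γ/2) ln(3/2) > γ.

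*Every label and every context has probability at most 5γ.* By Lemma 1(b) and (2), some coordinate z_t has information at least θ²/2 = γ. □

We can now prove the lower bound. Its last step follows the KL argument for adaptive measurements of Arias-Castro, Candès and Davenport [2].

**Theorem 1:** *There are constants c, C > 0 such that, for d ≥ (2/γ) ln k and m ≥ k,*

$$T^*(m)\ge\frac{c}{\ln k}\,\min\Bigl\{d,\ k\,e^{-C\sqrt{\gamma\ln m\ln k}}\Bigr\}.$$

*Proof.* Take M = 40m. Since θ²N ≤ 9θ√(ln M ln k) + 2, we have K = Ω(k·exp(−C√(γ ln m ln k))) for a suitable C.

If K < 16, the claimed bound is at most 1 for small c. It then holds because a predictor of time 0 has error at least 1/2 on two equally likely points with different labels. So assume K ≥ 16.

Consider a learner whose predictors have time T ≤ c′ min{K, d}/ln k, where c′ is a small constant. Draw all shifts independently and uniformly. Then draw the sample and a test example ((z, ξ, v), y) from P_σ. We bound the probability of a correct prediction.

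Removing the conditioning on the Gaussian of the test example changes this probability by at most 2/k ≤ 1/64. The test context occurs in the sample with probability at most m/|Z| ≤ 1/20.

Condition on the sample, on all coins of the learner and the predictor, and on a test context z that is absent from the sample. The shift σ_z is still uniform, so ξ is independent of (y, g). Condition on ξ as well. Now y is uniform on B_z, and the predictor is a deterministic procedure that takes T inner products with v = λu_y + g.

By Gram–Schmidt, we may assume that its query vectors w₁, …, w_T are orthonormal. Let R_y be the law of the answers when the label is y, and let R₀ be their law when v = g. Given the earlier answers, the i-th answer is normal with variance 1. Its mean is λ⟨w_i, u_y⟩ under R_y and 0 under R₀. The chain rule and Lemma 2 give

$$\frac1{|B_z|}\sum_{y\in B_z}\mathrm{KL}(R_0\|R_y)=\frac{\lambda^2}{2}\,\mathbb E_{R_0}\sum_{i=1}^T\frac1{|B_z|}\sum_{y\in B_z}\langle w_i,u_y\rangle^2\le\frac{32C_0T\ln k}{\min\{K,d\}}\le\frac18$$

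for small c′. By Pinsker's and Jensen's inequalities, the average total variation distance between R_y and R₀ is at most 1/4. Under R₀, the output equals a uniform element of B_z with probability at most 1/K ≤ 1/16.

Altogether, the prediction is correct with probability at most 1/64 + 1/20 + 1/4 + 1/16 < 1/2. Hence the expected error exceeds 1/2 for some σ. □

The learner in this proof may know everything except σ, including the target (6). It can predict perfectly in time k without any examples. The examples are needed only for speed.

## 5. A merging scheme

We turn to the upper bound. In this section and the next, we fix a sample and a weak learner for it. The weak hypotheses need not be halfspaces.

An informative hypothesis may be very lopsided, and then the variance guaranteed by (1) is much smaller than γ. Our merging scheme repairs this.

**Lemma 4:** *Suppose the label marginal π of D has all probabilities at most 1/8. With at most 9/γ² calls to the weak learner, we can grow a decision list and merge its leaves into a set E and its complement so that*

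$$\operatorname{Var}_{y\sim\pi}\bigl(D(E\mid y)\bigr)\ge\gamma/256 .$$

*Proof.* Let R₀ be the set of all examples, and write r_i(y) = D(R_i | y). While D(R_{i−1}) > 1/2, perform the following step.

Let G_i = {y : r_{i−1}(y) ≥ 1/4}, and let R′ be the part of R_{i−1} with labels in G_i. Then D(R′) ≥ 1/4, so D conditioned on R′ is balanced. Call the weak learner on this distribution, and let b be the less likely value of the returned h. Make a leaf E_i = R_{i−1} ∩ {h = b}, and put R_i = R_{i−1} ∖ E_i.

Write e_i(y) = D(E_i | y) and μ_i = D(E_i ∩ R′). The second bound in (1) gives μ_i/D(R′) ≥ γ²/4, so μ_i ≥ γ²/16. Hence there are at most 9/γ² steps.

The leaves E_i have total mass at least 1/2. A label leaves the sets G_i only after more than 3/4 of its mass has been removed. Therefore Σ_i μ_i ≥ 3/8.

In call i, the label marginal is πr_{i−1}/D(R′) on G_i, and the probability of h = b given y is e_i(y)/r_{i−1}(y). So the first bound in (1) gives, for every real α,

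$$\sum_{y\in G_i}\pi(y)\frac{(e_i(y)-\alpha r_{i-1}(y))^2}{r_{i-1}(y)}\ge\frac{\gamma\mu_i}{2}.$$

Take α = D(E_i)/D(R_{i−1}). Then e_i − αr_{i−1} has mean zero under π, and α² ≤ 2D(E_i). Since r_{i−1} ≥ 1/4 on G_i,

$$\gamma\mu_i/8\le\operatorname{Var}(e_i-\alpha r_{i-1})\le2\operatorname{Var}(e_i)+4D(E_i)\operatorname{Var}(r_{i-1}).\tag{7}$$

Let V be the largest variance of D(E | y) over all unions E of leaves, where the final remainder also counts as a leaf. Each R_{i−1} is such a union, so Var(r_{i−1}) ≤ V. Including each E_i independently with probability 1/2 gives expected variance at least ¼Σ_i Var(e_i), so Σ_i Var(e_i) ≤ 4V. Summing (7) yields 3γ/64 ≤ 12V. □

For a set of examples, let f(y) be the mass of its members with label y. We measure progress by the sum of ‖f‖_q over the leaves, which is the quantity underlying Arimoto's conditional entropy [3].

**Lemma 5:** *Let q be an integer with 2 ≤ q ≤ 16/√γ. If max_y f(y) < ‖f‖_q/3, then one merged decision list divides the set into two parts whose mass vectors satisfy*

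$$\|f'\|_q+\|f''\|_q\ge e^{q\gamma/2560}\,\|f\|_q .$$

*Proof.* Put π(y) = f(y)^q/‖f‖_q^q, which is at most 1/9. Let D spread the weight π(y) uniformly over the members with label y, and apply Lemma 4. With ψ(y) = D(E | y), we have

$$\|f'\|_q+\|f''\|_q=\|f\|_q\,\bigl(\|\psi\|+\|1-\psi\|\bigr),$$

where the unmarked norm is that of L_q(π).

Let p = 𝔼ψ and φ = ψ − p. Then

$$\frac{1+\varphi}2=\Bigl(1-\frac p2\Bigr)\psi+\frac{1-p}2(1-\psi),\qquad\frac{1-\varphi}2=\frac p2\,\psi+\frac{1+p}2(1-\psi).$$

The triangle inequality gives ‖ψ‖ + ‖1 − ψ‖ ≥ (‖1 + φ‖ + ‖1 − φ‖)/2.

Both norms on the right are at least 1, since 𝔼φ = 0. With V₀ = γ/256, the binomial theorem gives

$$\|1+\varphi\|^q+\|1-\varphi\|^q\ge2+q(q-1)V_0 .$$

So one of the two q-th powers is at least 1 + q²V₀/4. This is at least exp(q²V₀/5), because q²V₀ ≤ 1. The average of the two norms is at least their geometric mean, and hence at least exp(qV₀/10). □

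Repeated division gives a shallow program that guesses the label far better than chance.

**Lemma 6:** *Let q be an integer with 1 ≤ q ≤ 16/√γ, and let τ = ⌈2560 ln k/(γq²)⌉. For any nonempty subsample, we can grow a branching program of depth at most 9τ/γ² and size O(2^τ/γ²) that is correct on at least a fraction k^{1/q−1}/6 of it.*

*Proof.* Normalize the subsample to mass 1, and let every leaf output its most frequent label. The fraction classified correctly is A = Σ_leaves max_y f(y).

Suppose first that q = 1. Grow an ordinary tree for τ levels, splitting every balanced leaf by a call on its uniform distribution. The Shannon entropy of the label given the leaf starts at no more than ln k. Each level reduces it by at least γ times the mass of the balanced leaves. This mass never increases, so it ends below 1/2. Hence A ≥ 1/4.

Now let q ≥ 2. Apply Lemma 5 recursively for τ levels, stopping at any leaf with max f ≥ ‖f‖_q/3. Let Φ₁ be the sum of ‖f‖_q over the stopped leaves, and let Φ₂ be the sum over the others. The root has ‖f‖_q ≥ k^{1/q−1}, and exp(τqγ/2560) ≥ k^{1/q}. Therefore

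$$\Phi_1+k^{-1/q}\Phi_2\ge k^{1/q-1}.$$

If Φ₁ ≥ k^{1/q−1}/2, then A ≥ Φ₁/3 proves the claim. Otherwise Φ₂ ≥ k^{2/q−1}/2. The bound ‖f‖_q ≤ ‖f‖₁^{1/q}‖f‖_∞^{1−1/q} and Hölder's inequality give Φ₂ ≤ A^{1−1/q}. Thus

$$A\ge k^{-1}\bigl(k^{1/q}/2\bigr)^{q/(q-1)}\ge k^{1/q-1}/4 .\qquad\square$$

## 6. KO.InfoBoost

The booster makes many guesses and selects among them by a knock-out tournament, as in the decision graphs of Platt, Cristianini and Shawe-Taylor [11]. A single match is decided by the method of Mansour and McAllester [10]. We include its proof under our assumption.

**Lemma 7:** *For any two labels and 0 < η < 1/2, we can grow a branching program of depth O(ln(1/η)/γ) and size O(ln²(1/η)/γ²) that outputs one of the two labels. It errs on at most a fraction 2η of the examples with these labels.*

*Proof.* Normalize these examples to mass 1, and let α and β be the masses of the two labels at a leaf. Close a leaf, with its majority label, as soon as α/β ∉ [η, 1/η]. The closed leaves contribute error at most η.

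At each level, split every open leaf by a call in which the two labels have equal weight. By (3), the sum of √(αβ) over the open leaves is multiplied by at most 1 − γ/2. Then merge the open leaves whose ratios α/β lie between the same consecutive powers of 1 + γ/2. This leaves O(ln(1/η)/γ) of them and multiplies the sum by at most √(1 + γ/2).

The net factor per level is at most e^{−γ/4}. After ⌈4 ln(1/η)/γ⌉ levels the sum is at most η, and it bounds the error of the majority labels at the open leaves. □

The algorithm is given in Fig. 1.

```
Input: sample S, integer q, target error ε
for each pair of labels y, y' do
    grow a program Match[y,y'] by Lemma 7 with η = ε/(4k);
S_1 = S;  J = ⌈6 k^(1-1/q) ln(2/ε)⌉;
for t = 1 to J, while S_t is nonempty, do
    grow a program Guess[t] on S_t by Lemma 6;
    S_(t+1) = the examples of S_t on which Guess[t] is wrong;
Output the following predictor:
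    y = 1;
    for each t do
        y' = Guess[t](x);
        if y' ≠ y then y = Match[y,y'](x);
    return y
```

Fig. 1 The algorithm KO.InfoBoost.

**Theorem 2:** *Let q be an integer with 1 ≤ q ≤ 16/√γ, let 0 < ε ≤ 1/2, and put L = ln(k/ε)/γ. The output of KO.InfoBoost is a branching program with training error at most ε, depth k^{1−1/q}L^{O(1)} and size k^{C₁/(γq²)}L^{O(1)}, for a constant C₁.*

*Proof.* By Lemma 6, the fraction of examples on which all guesses are wrong is at most (1 − k^{1/q−1}/6)^J ≤ ε/2. By Lemma 7, the fraction on which some match involving the true label is wrong is at most 2ηk = ε/2. On every other example, the true label enters the tournament and is never displaced.

To write the predictor as a branching program, use at each stage one copy of Guess[t] for each current label y. Merge its leaves according to y′, attach Match[y, y′], and merge all exits of the stage according to the winner.

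The depth is J·O(τ/γ² + L), and the size is J·O(k2^τ/γ² + k²L²). Since γq² ≤ 256, the fixed powers of k are absorbed into k^{C₁/(γq²)}. □

## 7. The tradeoff between examples and time

We now combine the two bounds.

**Theorem 3:** *There are constants c, C > 0 such that, for d ≥ (2/γ) ln k and m ≥ (kd/γ)^C,*

$$\frac{c}{\ln k}\min\Bigl\{d,\ ke^{-C\sqrt{\gamma\ln m\ln k}}\Bigr\}\ \le\ T^*(m)\ \le\ \min\Bigl\{d,\ \Bigl(\frac{\ln k}\gamma\Bigr)^{C}\Bigl(1+ke^{-c\sqrt{\gamma\ln m\ln k}}\Bigr)\Bigr\}.$$

*Proof.* The lower bound is Theorem 1. For the upper bound, a sample from a γ-informative distribution almost surely has a weak learner, namely exhaustive search over halfspaces. Run KO.InfoBoost with ε = 1/8 and

$$q=\Bigl\lceil\sqrt{2C_1\ln k/(\gamma\ln m)}\Bigr\rceil .$$

For large C, we have q ≤ 16/√γ. The program has size at most √m·L^{O(1)}. By (4) and the assumption on m, its expected error is at most 1/4.

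If q = 1, the depth is L^{O(1)}. Otherwise q is at most twice the square root in its definition, so k^{−1/q} ≤ exp(−c√(γ ln m ln k)). Finally, any predictor can be run in time d by reading all coordinates. □

**Corollary 1:** *Fix γ and δ with C₂√γ ≤ δ ≤ 1, where C₂ is a large constant, and let d = k tend to infinity.*

*(a) The number of examples needed to guarantee time k^{1−δ+o(1)} is k^{Θ(δ²/γ)}.*

*(b) For some γ-informative P, every branching program over halfspaces with that depth and error at most 1/8 has k^{Ω(δ²/γ)} nodes. The same bound holds for the number of bits in any fixed encoding of predictors with that time and error.*

*Proof.* Part (a) follows by solving Theorems 1 and 3 for m. For (b), suppose every P had such a predictor with at most s nodes or bits. Minimizing training error over these predictors would learn from O(s ln²s)·k^{O(1)} examples. This follows from (4) for nodes, and from Hoeffding's inequality and a union bound for bits. Now apply (a), using that δ²/γ ≥ C₂² is large. □

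So the failure of merging noted in [6] cannot be repaired by another merging rule or another representation.

## 8. Conditional information

Takimoto, Koya and Maruoka [13, Section 7] suggest judging a weak hypothesis together with the current leaves. We show that a guarantee of this kind removes the tradeoff.

Call Ω *conditionally γ-informative* if the following holds. Let D be any finitely supported distribution of triples (x, y, ℓ), with (x, y) ∈ Ω, that is balanced given each value of ℓ. Then some halfspace h has I_D(Y; h | ℓ) ≥ γ.

For k = 2, balance makes Y independent of ℓ. Then I_D(Y; h | ℓ) ≥ I_D(Y; h), so the two notions coincide. For large k they are far apart. To show this, we use the InfoBoost update [4] with weights on pairs of labels as in [12].

**Theorem 4:** *If P is concentrated on a conditionally γ-informative set, then poly(k, d, 1/γ) examples suffice for expected error 1/4 and time O((ln k)/γ).*

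*Proof.* Maintain scores F_{y,y′} = −F_{y′,y}, initially zero. For each example i and each y′ ≠ y_i, give the triple (x_i, y_i, ℓ = {y_i, y′}) the weight exp(−F_{y_i,y′}(x_i))/m. The initial total weight is less than k.

Consider a pair ℓ = {y, y′} and a region of X in which its two labels have weights W and W′. Adding ½ ln(W/W′) to F_{y,y′} on the region changes both weights to √(WW′). If both are zero, we add nothing. Do this once for every pair on the whole of X. Every pair is now balanced, and the total weight has not increased.

In each round, obtain h for the normalized weights, and make the same update for every pair on each side of h. The pairs stay balanced. By (3), averaged over ℓ, the total weight is multiplied by at most 1 − γ/2. After T = ⌈(2/γ) ln(10k)⌉ rounds it is at most 1/10.

The first infinite increment that a triple receives, if any, has the correct sign. So we can replace infinite increments by large finite ones, with earlier rounds dominating later ones, and keep the total weight at most 1/8.

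Predict the label that wins all its comparisons, if there is one. Every misclassified example has weight at least 1/m, so the training error is at most 1/8. The predictor is determined by T halfspaces and at most k² threshold functions of their values. Thus (4) applies with Δ = O(T(d + k²)). □

## 9. Remarks and future works

(1) The tradeoff also holds for ordinary running time with random access to x. If d′ ≥ k, take the u_y to be coordinate vectors. Every halfspace in Lemma 3 then has O((ln k)/γ) nonzero coefficients. For the base class of such sparse halfspaces, each node in Theorem 2 takes O((ln k)/γ) operations. Theorem 1 still applies, since reading a coordinate is an inner product.

(2) The bound d in Theorem 3 and the bound in Theorem 4 count inner products only. The subsequent decoding may take time polynomial in k. Bounding that cost in low dimension resembles near neighbor search, and we do not address it.

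(3) The constants c and C in the exponents of Theorem 3 are far apart. We do not know the exact constant, or whether the plain decision tree has exactly the optimal exponent among predictors of polylogarithmic time.

(4) Theorem 4 lets ℓ take about k²/2 values, whereas the assumption of Theorem 3 corresponds to a single value. It remains to determine how many values are needed before polynomially many examples suffice for fast prediction.

## References

[1] A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. In *Proc. 28th SODA*, 2017.

[2] E. Arias-Castro, E. J. Candès, and M. A. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory*, 59(1):472–481, 2013.

[3] S. Arimoto. Information measures and capacity of order α for discrete memoryless channels. In *Topics in Information Theory*, North-Holland, 1977.

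[4] J. A. Aslam. Improving algorithms for boosting. In *Proc. 13th COLT*, pages 200–207, 2000.

[5] A. Choromanska and J. Langford. Logarithmic time online multiclass prediction. In *Advances in NIPS 28*, 2015. arXiv:1406.1822.

[6] H. Daumé III, N. Karampatziakis, J. Langford, and P. Mineiro. Logarithmic time one-against-some. In *Proc. 34th ICML*, 2017. arXiv:1606.04988.

[7] S. E. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. *SIAM J. Comput.*, 29(3):854–879, 1999.

[8] R. Greiner, A. J. Grove, and D. Roth. Learning cost-sensitive active classifiers. *Artificial Intelligence*, 139(2):137–174, 2002.

[9] M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. *J. Comput. Syst. Sci.*, 58(1):109–128, 1999.

[10] Y. Mansour and D. A. McAllester. Boosting using branching programs. *J. Comput. Syst. Sci.*, 64(1):103–112, 2002.

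[11] J. C. Platt, N. Cristianini, and J. Shawe-Taylor. Large margin DAGs for multiclass classification. In *Advances in NIPS 12*, 2000.

[12] R. E. Schapire and Y. Singer. Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, 37(3):297–336, 1999.

[13] E. Takimoto, S. Koya, and A. Maruoka. Boosting based on divide and merge. IPSJ SIG Technical Report 2004-AL-97(5), 2004. Also in *Proc. 15th ALT*, 2004.

[14] E. Takimoto and A. Maruoka. Top-down decision tree learning as information based boosting. *Theoret. Comput. Sci.*, 292(2):447–464, 2003.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
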